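# Train Few, Decode the Rest: Tight Portfolio Sizes for Multi-Objective LLM Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider who serves every weighting of $d$ rewards can store a portfolio of fine-tuned policies and give each user one of them. It can also combine the stored policies while decoding. We determine how many policies are needed when every black-box way of combining them is allowed. For fixed $d$, KL coefficient $\beta$, tolerance $\delta$ and $Q$ rollouts per response, the worst-case number is of order

$$\min\big\{\delta^{-(d-1)/2},\ \ \lambda^{(d-2)/2}\,\delta^{-1/2},\ \ \lambda^{d-1}\big\},$$

where $\lambda$ is of the order of one plus the logarithmic mean of $1/\beta$ and $\log(1/\delta)/Q$. The bounds match up to constants in the first and third regimes, and up to a power of $\log(1/\delta)$ in the second. At coarse tolerances, no decoder improves on selecting one policy by more than a constant factor. At intermediate tolerances, the exponent of $1/\delta$ is $1/2$ for every number of rewards. At fine tolerances, the size is at most polylogarithmic in $1/\delta$. The lower bound holds even when the training weights and the decoder are chosen with full knowledge of the instance.

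## 1 Introduction

A language model aligned to several rewards has a different optimal policy for each way of weighting them, and only a few policies can be stored. Two approaches to this difficulty have developed side by side. Kim et al. (2026) build a *portfolio* that contains a near-optimal member for every weight vector. For bounded objectives and tolerance $\delta$, their algorithm PALM returns $O((\delta^{-1}\log\delta^{-1})^{d-1})$ policies. Multi-objective decoding (MOD; Shi et al., 2024) instead trains $d$ policies and mixes their logits.

If the second approach were always accurate, large portfolios would be unnecessary. It rests on the fact that each KL-regularized optimum is proportional to a weighted geometric mean of the $d$ single-reward optima. That identity concerns whole responses, and mixing logits token by token does not sample from it. One can try to repair the error with more models, a better combination rule, or more sampling. This raises the following question.

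> *If a decoder may combine the stored policies in any way, how many policies are needed to serve every reward weighting, and how far does inference-time computation reduce that number?*

We answer it for all regularization strengths $\beta\le1$, all tolerances, and all budgets of $Q\ge2$ rollouts. The answer is governed by one scale $\lambda$. Unless $\delta$ is extremely small, $\lambda\asymp1+1/(\beta\log(Q/\beta))$.

| Tolerance | Selecting one policy | Best decoder |
|---|---|---|
| $\delta\ge\lambda^{-1}$ | $\Theta(\delta^{-(d-1)/2})$ | $\Theta(\delta^{-(d-1)/2})$ |
| $\lambda^{-d}<\delta<\lambda^{-1}$ | $\Theta(\delta^{-(d-1)/2})$ | $\widetilde\Theta(\lambda^{(d-2)/2}\delta^{-1/2})$ |
| $\delta\le\lambda^{-d}$ | $\Theta(\delta^{-(d-1)/2})$ | $\Theta(\lambda^{d-1})$ |

The result has three consequences. First, decoding cannot replace portfolios. For small $\beta$, any method built on $d$ policies has constant worst-case error unless it uses $e^{\Omega(1/\beta)}$ rollouts. This covers logit mixing, token-level switching, best-of-$Q$, tree search and Markov chain corrections.

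Second, decoding changes the trade-off once the portfolio has about $\lambda^{(d-1)/2}$ members. The error with $N$ policies then falls roughly as $N^{-2}$, whereas selection gives $N^{-2/(d-1)}$. Beyond about $\lambda^{d-1}$ members it falls faster than every power of $N$. Two rollouts suffice for both effects, at any response length.

Third, sampling is a weak substitute for training. Except at extremely small tolerances, the rollout budget enters only through its logarithm.

The upper bounds use the fact that *signed* mixtures of policies can be sampled exactly token by token. For the lower bound, we construct one family of prompts whose best responses stay hidden from every sufficiently small set of fine-tuned policies, even when their logits are read to infinite precision.

## 2 Related work

**Portfolios and convex approximation.** Our objective and the coverage requirement come from Kim et al. (2026), who build on Gupta et al. (2023). Related covering problems appear in multi-objective and parametric optimization (Daskalakis et al., 2010; Nemesch et al., 2026). These works assign one stored solution to each weight vector. The exponent $(d-1)/2$ for that task is classical (Dudley, 1974; Bronshtein and Ivanov, 1975). The counting behind our intermediate regime is a functional analogue of the volume-sensitive cap bounds of Arya et al. (2019).

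**Decoding-time composition.** Shi et al. (2024), Liu et al. (2024), Mudgal et al. (2024) and Chakraborty et al. (2025) combine models during generation. Kurennoy et al. (2026) compare two corrections for the bias of token-level composition at equal rollout budgets. These analyses take the stored models as given. Zhu and Lu (2026) prove hidden-prefix query lower bounds for sampling with approximate value models. Our lower bound must in addition hide the prefix from many exact optimal policies, which are chosen after the instance is fixed.

**Techniques.** Linear composition of exponentiated value functions is due to Todorov (2009), and the identity that recovers a partition function from one response underlies DPO (Rafailov et al., 2023). Our hiding lemma combines three familiar ideas: moment matching (as in Wu and Yang, 2016), a trace argument in the style of Landau (1967), and the box convolutions used in Müntz-type theorems (Luxemburg and Korevaar, 1971).

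## 3 Decoded portfolios for multi-objective alignment

### 3.1 Problem setup

Fix $d\ge2$ and put $n=d-1$. Constants $c,C>0$ depend only on $d$ and may change between occurrences.

An *instance* consists of a distribution over prompts $x$, a finite prefix-free set of token strings called responses, a reference policy $\pi_{\rm ref}$ with full support, and a reward vector $r(x,y)\in[0,1]^d$. Vocabulary size and response length are unrestricted. For $w\in\mathbb R^d$, let

$$J_w(\pi)=\mathbb E_{x,\,y\sim\pi(x)}[w\cdot r(x,y)]-\beta\,\mathbb E_x\mathrm{KL}(\pi(x)\,\|\,\pi_{\rm ref}(x)).$$

Write $B=1/\beta$. The maximizer $\pi_w$ and the optimal value $\mathbf{opt}_w$ satisfy

$$\pi_w(y|x)=\frac{\pi_{\rm ref}(y|x)\,e^{Bw\cdot r(x,y)}}{Z_w(x)},\qquad \mathbf{opt}_w-J_w(\pi)=\beta\,\mathbb E_x\mathrm{KL}(\pi(x)\,\|\,\pi_w(x)).\tag{1}$$

We call the second quantity the *gap*. Preferences range over the simplex $\Delta_d$.

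**Definition 3.1 (Decoder).** Let $W\subset\mathbb R^d$ be finite and nonempty. A decoder for $W$ is a randomized procedure that receives $w\in\Delta_d$, makes adaptive queries, and outputs a response. A query at a prefix returns the next-token distributions there of $\pi_{\rm ref}$ and of every $\pi_v$ with $v\in W$. A query at a complete response returns its reward vector. The decoder learns about the prompt only through these answers. It uses $Q$ *rollouts* if the strings it queries are always prefixes of at most $Q$ responses.

**Definition 3.2 (Decoded portfolio).** A $(\delta,Q)$-portfolio of size $|W|$ is a set $W$ together with a $Q$-rollout decoder whose output policy has gap at most $\delta$ for every $w\in\Delta_d$. Both $W$ and the decoder may depend on the instance.

**Goal.** We seek the least $N^*=N^*(\beta,\delta,Q)$ such that every instance has a $(\delta,Q)$-portfolio of size at most $N^*$.

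### 3.2 Portfolio size

Set

$$L=\log\frac1\delta,\qquad \mu=\frac LQ,\qquad \sigma=\Big|\log\frac B\mu\Big|,\qquad \lambda=1+\frac{\max\{B,\mu\}}{1+\sigma}.$$

The last fraction is within a factor of two of the logarithmic mean $(B-\mu)/(\log B-\log\mu)$.

**Theorem 3.3.** *Let $\beta\in(0,1]$, $\delta\in(0,1/3]$ and $Q\ge2$, and put*

$$\Psi=\min\{\delta^{-n/2},\ \lambda^{(n-1)/2}\delta^{-1/2},\ \lambda^n\}.$$

*Then $c\Psi\le N^*\le CL^C\Psi$. If $d=2$, or $\delta\ge\lambda^{-1}$, or $\delta\le\lambda^{-d}$, then $c\Psi\le N^*\le C\Psi$.*

Section 3.3 gives one construction for each term, and Section 3.4 gives the lower bound. The longer proofs are in the appendices.

### 3.3 Portfolio algorithms

#### 3.3.1 Selection

The first term follows from the classical net argument, which we recall.

**Proposition 3.4.** $N^*\le C\delta^{-n/2}$.

*Proof.* Let $\rho(w)$ be the expected reward vector of $\pi_w$, projected onto $\mathbf 1^\perp$. For $v,w\in\Delta_d$, the gap of $\pi_v$ at $w$ and the gap of $\pi_w$ at $v$ sum to

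$$(w-v)\cdot(\rho(w)-\rho(v))\le\tfrac14\big|(w+\rho(w))-(v+\rho(v))\big|^2.$$

The points $w+\rho(w)$ form a bounded subset of an $n$-dimensional affine space. Take a $\sqrt\delta$-net of them and serve $w$ by the policy of the nearest net point. ∎

Selection cannot do better at any $\beta\le1$. Let the reference response consist of $n$ blocks of $\lceil B\rceil$ fair bits, let $r_i$ be the mean of block $i$, and let $r_d=0$. Then $\mathbf{opt}_w$ is $c$-strongly convex on $\Delta_d$, so any one policy serves a set of diameter at most $C\sqrt\delta$. This gives the selection column of the table.

#### 3.3.2 Signed mixtures on a grid

**Lemma 3.5.** *One rollout determines $Z_v(x)$ for all $v\in W$. Suppose that the decoder then chooses real numbers $c_v$ for which $\phi(y)=\sum_vc_ve^{Bv\cdot r(x,y)}$ is positive on all responses. Each further rollout can produce an exact sample from $q\propto\pi_{\rm ref}\,\phi$.*

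*Proof.* By (1), $Z_v=\pi_{\rm ref}(y)e^{Bv\cdot r(y)}/\pi_v(y)$ for any response $y$. The $q$-probability of a prefix $s$ is proportional to $\sum_vc_vZ_v\pi_v(s)$. The queries along $s$ determine this sum for every one-token extension of $s$. ∎

Let $m=\lceil K\lambda\rceil$ for a large constant $K$, and put $D=dnm$ and $h=B/D$. Let $T$ be the degree-$m$ Chebyshev polynomial rescaled to the interval $[e^{-h},e^h]$. Define $p_0=1$ and, for $0<\gamma<1$,

$$p_\gamma(t)=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\frac{t}{t+s}\Big(1-\frac{T(t)}{T(-s)}\Big)s^{\gamma-1}\,ds.\tag{2}$$

This is a polynomial of degree at most $m$ that approximates $t^\gamma$. Put $\kappa=m\log\coth(h/2)$.

**Algorithm 1 (Grid decoder).** The stored weights are $W=\Delta_d\cap\frac1D\mathbb Z^d$.

1. Given $w$, relabel the rewards so that $w_d\ge1/d$. For $i\le n$, write $Dw_i=k_i+\gamma_i$ with $k_i\in\mathbb Z$ and $\gamma_i\in[0,1)$, and let $t_i=e^{h(r_i-r_d)}$.
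2. Use Lemma 3.5 to sample with $\phi=e^{Br_d}\prod_it_i^{k_i}p_{\gamma_i}(t_i)$.
3. Accept with probability $\prod_i\big[(1-1/\cosh\kappa)\,t_i^{\gamma_i}/p_{\gamma_i}(t_i)\big]$, and otherwise repeat step 2. Always accept sample number $Q-1$.

**Proposition 3.6.** *Algorithm 1 is a $(\delta,Q)$-portfolio for every instance. Hence $N^*\le C\lambda^n$.*

#### 3.3.3 Lazy search for flat regions

For $\theta\in\mathbb R^n$, write $\pi_\theta$ for the policy with weight vector $(\beta\theta,\,1-\beta\sum_i\theta_i)$. With $u=(r_i-r_d)_{i\le n}$,

$$\pi_\theta=\pi_{\rm ref}\exp\big(Br_d+\theta\cdot u-F_x(\theta)\big).$$

The function $F_x$ is convex, with gradient in $[-1,1]^n$. Preferences lie in $[0,B]^n$. We call the stored values of $\theta$ *nodes*.

A decoder can extrapolate from a node to $\theta$ if $F_x$ is nearly affine along the line between them. For a node set $V$, define

$$G_x(\theta)=\min_{\theta'\in V}\big[F_x(\theta'+3z)+F_x(\theta'-3z)-2F_x(\theta')\big],\qquad z=\theta-\theta'.$$

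**Lemma 3.7 (Flat nodes).** *Let $1\le G_0\le B$, $\eta\in(0,1/3]$ and $\Lambda=\log\frac{B}{G_0\eta}$. Every instance has a node set $V\subset[-B,2B]^n$ of size at most $C\Lambda^C(B/G_0)^{(n-1)/2}\eta^{-1/2}$ such that, for all $\theta\in[0,B]^n$,*

$$\mathbb E_x\big[G_x(\theta)\,\mathbf 1\{G_x(\theta)>G_0\}\big]\le\eta B.$$

The exponent $1/2$ comes from balancing two costs. A fixed net hits all large regions on which $F_x$ is nearly affine. A lazy search, in the spirit of PALM, adds nodes for the small regions, of which each prompt has few.

**Proposition 3.8.** *If $\delta\le1/\lambda$, then $N^*\le CL^C\lambda^{(n-1)/2}\delta^{-1/2}$.*

### 3.4 Lower bound

For a portfolio size $N$, we now set

$$D=\lceil(2N+2)^{1/n}\rceil,\qquad h=B/D,\qquad \epsilon=\frac1{2B+2D}.\tag{3}$$

We identify a measure on the reward lattice $\epsilon\mathbb Z_{\ge0}^n$ with a polynomial in $t=(t_1,\dots,t_n)$. Its Laplace transform at $z$ is the value at $t=e^{\epsilon z}$, taken coordinatewise. We write $\|g\|$ for the sum of the absolute values of the coefficients of $g$.

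The next lemma gives a fixed measure $\nu$ that any $N+1$ nodes confuse with a signed perturbation $g$ of controlled size.

**Lemma 3.9 (Hiding).** *Let $m\ge0$ and $J\ge1$ be integers. There are a polynomial $\nu$ with nonnegative coefficients summing to one, and a number*

$$a\le\epsilon D+C_1\,\frac{m+\log(1+D/J)}{h},$$

*with the following property. For every $V\subset\mathbb R^n$ with $|V|\le N+1$, there is a set $\mathcal G\subset[0,B/n]^n$ of volume at least $cB^n$ such that each $\xi\in\mathcal G$ admits a polynomial $g$ satisfying:*

- *(a) $g=\nu$ at $e^{\epsilon(\theta-\xi)}$ for all $\theta\in V$;*
- *(b) $\|g\|\le\Gamma:=3\cdot2^{-m}\binom{D+J}{D}^n$;*
- *(c) $|g|\le\frac34\nu$ at $e^{\epsilon(\theta-\xi)}$ whenever $|\theta-\xi|_\infty\le ch$.*

*Both $\nu$ and $g$ have degree at most $a/\epsilon$ in each variable, and $C_1$ depends only on $d$.*

We plant copies of $\nu$ beneath random prefixes and mask $g$ with noise in the reference policy. This yields two bounds, both with a binary vocabulary. Put $\lambda_0=B/\log(BQ)$.

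**Proposition 3.10.** $N^*\ge c\min\{\delta^{-n/2},\ \lambda_0^{(n-1)/2}\delta^{-1/2},\ \lambda_0^n\}$.

**Proposition 3.11.** *There is a constant $K_0\ge1$ such that $N^*\ge c\lambda^n$ whenever $L>K_0\sqrt{BQ}$.*

*Proof of Theorem 3.3.* The first term of $\Psi$ is smallest when $\delta\ge\lambda^{-1}$, and the third when $\delta\le\lambda^{-d}$. The first two coincide when $d=2$. Propositions 3.4, 3.6 and 3.8 therefore give the upper bounds.

If $L>K_0\sqrt{BQ}$, Proposition 3.11 gives the lower bound. Otherwise $B/\mu\ge\sqrt{BQ}/K_0$, so $\mu\le K_0B$ and $1+\sigma\ge c\log(BQ)$. Hence $\lambda\le C\max\{1,\lambda_0\}$, and the bound follows from Proposition 3.10 and $N^*\ge1$. ∎

*Remark 3.12 (Multiplicative tolerance).* Since $0\le\mathbf{opt}_w\le1$, an $(\varepsilon,\delta)$-approximation in the sense of Kim et al. (2026) has gap at most $\varepsilon+\delta$. The lower bound applies with that tolerance.

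*Remark 3.13 (Routers that read the prompt).* The lower bound extends to any finite family of pairs $(W,\text{decoder})$ whose decoders also read the prompt, such as all pairs with a given description length. Label finitely many prompts $1,2,\dots$ and give each label an independent copy of the hard prompt's data. For each label, such a decoder satisfies Definition 3.1. Appendix B bounds the mean of a bounded minorant of the KL loss, at a preference that depends only on $W$. With enough labels, Hoeffding's inequality and a union bound give one instance on which every member of the family retains half of that gap bound.

## 4 Conclusion

The size of a decoded portfolio passes through three regimes. Decoding gives no worst-case gain in the first, removes the dimension from the exponent of $1/\delta$ in the second, and makes the dependence polylogarithmic in the third.

Several limitations remain. For $d\ge3$, the middle regime has a polylogarithmic gap, and its construction uses some negative training weights. Only the grid construction chooses its weights without inspecting the instance; for the other two we bound the number of stored policies, and not the cost of finding them. The signed mixtures assume exact optima and can amplify training error. Finally, the lower bound does not cover parameter merging, or policies trained for set-valued objectives (Bahlous-Boldi et al., 2026).

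## A Omitted proofs: upper bounds

### A.1 Proof of Proposition 3.6 (grid decoder)

**Validity.** Without the factor $1-T(t)/T(-s)$, the right side of (2) equals $t^\gamma$. With it, the integrand is a polynomial of degree $m$ in $t$, because the factor vanishes at $t=-s$. For $t\in[e^{-h},e^h]$ and $s\ge0$, we have $|T(t)|\le1$ and

$$|T(-s)|\ge|T(0)|=\cosh\big(m\operatorname{arcosh}(\coth h)\big)=\cosh\kappa.$$

Hence $|p_\gamma(t)/t^\gamma-1|\le1/\cosh\kappa<1$ on this interval. In particular, $\phi>0$.

Since $\sum_ik_i\le D-nm$, every monomial of $\phi$ is a multiple of $e^{Bv\cdot r}$ for some $v\in W$. So Lemma 3.5 applies, and the algorithm uses at most $Q$ rollouts.

**Error.** Put $p=\tanh^{2n}(\kappa/2)$. We have $e^{Bw\cdot r}=e^{Br_d}\prod_it_i^{k_i+\gamma_i}$. Thus, for the proposal $q$, the acceptance probability is proportional to $\pi_w/q$ and lies in $[p,1]$. It follows that $q/\pi_w\le1/p$, and that the output is a mixture of $\pi_w$ and $q$ with weight at most $(1-p)^{Q-2}$ on $q$. By convexity of KL, the gap is at most

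$$\beta(1-p)^{Q-2}\log(1/p)\le4n(1-p)^{Q-1}.\tag{4}$$

For $p\ge1/2$, this inequality follows from $\log(1/p)\le2(1-p)$. For $p<1/2$, it follows from $\beta\log(1/p)\le2n\beta h\le2n$, which holds because $h\mapsto\log\coth(h/2)$ is a decreasing involution.

We also have $-\log(1-p)\ge c\min\{\kappa,\kappa^{2n}\}$. Since $L\ge1$, the bound (4) is at most $\delta=e^{-Q\mu}$ for large $K$, provided that

$$\kappa\ge\tfrac K2\max\{\mu,\ \mu^{1/(2n)}\}.\tag{5}$$

Suppose that $\mu\le B$. Then $h\le(1+\sigma)/K$. For $K\ge4n$, the inequality $\log\coth(h/2)\ge2e^{-h}$ gives $\kappa\ge K\lambda e^{-\sigma/(4n)}$. Now (5) follows from $\lambda\ge1$ and

$$\lambda e^{-\sigma/2}\ge\frac{\mu e^{\sigma/2}}{1+\sigma}\ge\frac\mu2.$$

Suppose that $\mu>B$. Then $h\le(1+\sigma)e^{-\sigma}/K\le2e^{-\sigma/2}/K$. Hence $\kappa\ge m\log(2/h)\ge K\lambda(1+\sigma)/2\ge K\mu/2$. This proves (5), since $\mu\ge1$. ∎

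### A.2 Proof of Lemma 3.7 (flat nodes)

We use three published facts.

- **(F1)** For $0<\upsilon\le1$, a box in $\mathbb R^n$ contains a set of $C\upsilon^{-1}\log(2/\upsilon)$ points that meets every ellipsoid in the box of relative volume at least $\upsilon$ (Haussler and Welzl, 1987).
- **(F2)** A centered real log-concave variable satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015). Thus the log-Laplace transform of a log-concave density is self-concordant. It remains so after adding a convex quadratic.
- **(F3)** If a self-concordant function has Hessian $H$ and $\|\theta'-\theta\|_{H(\theta)}\le1/2$, then $H(\theta)/4\preceq H(\theta')\preceq4H(\theta)$ (Nesterov and Nemirovskii, 1994, Theorem 2.1.1).

Let $\mathcal B=[-B,2B]^n$. Fix a level $G\in[G_0,B]$ and $p\in(0,1)$. We first build nodes for which $\Pr_x[G_x(\theta)>G]\le p$ at every $\theta\in[0,B]^n$.

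**Smoothing.** Put $\tau=G/(K\Lambda)$ for a large constant $K$. Define $F_x^*(u)=\max_{\theta\in\mathcal B}(\theta\cdot u-F_x(\theta))$ and

$$\Phi_x(\theta)=\log\int_{[-2,2]^n}\exp\Big(\frac{\theta\cdot u-F_x^*(u)}\tau\Big)du+\frac{|\theta|^2}{2B^2}.$$

For $\theta\in\mathcal B$, the function $u\mapsto\theta\cdot u-F_x^*(u)$ is concave and $CB$-Lipschitz. It attains its maximum $F_x(\theta)$ at $\nabla F_x(\theta)\in[-1,1]^n$. Consequently,

$$|\tau\Phi_x-F_x|\le C\tau\log(2+B/\tau)\le G/8\quad\text{on }\mathcal B.\tag{6}$$

By (F2), $\Phi_x$ is self-concordant. Let $H_x$ be its Hessian, and let

$$E_x(\theta,s)=\{\theta':\|\theta'-\theta\|_{H_x(\theta)}\le s\}.$$

Since $H_x\succeq I/B^2$, we have $E_x(\theta,1/2)\subset\mathcal B$ for $\theta\in[0,B]^n$.

Suppose that a node $\theta'$ lies in $E_x(\theta,1/8)$. Then $\theta'\pm3z\in E_x(\theta,1/2)$. By (F3), the corresponding second difference of $\Phi_x$ is at most $4(3/8)^2<1$. By (6), $G_x(\theta)\le\tau+G/2\le G$.

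**Search.** Start with the net from (F1) in $\mathcal B$. While some $\theta\in[0,B]^n$ satisfies

$$\Pr_x\big[E_x(\theta,1/8)\text{ contains no node}\big]>p,$$

add $\theta$ as a node, and charge it to the prompts in this event.

Fix $x$. The ellipsoids $E_x(\theta,1/64)$ around the nodes charged to $x$ are disjoint. Indeed, suppose that those of an earlier node $\theta_1$ and a later node $\theta_2$ meet. Two applications of (F3) give $H_x(\theta_2)\preceq16H_x(\theta_1)$. Then $\theta_1\in E_x(\theta_2,5/64)$, so $\theta_2$ would not have been charged to $x$.

For each charged node, $E_x(\theta,1/8)$ misses the net. Hence $\sqrt{\det H_x(\theta)}\ge c/(\upsilon B^n)$, and (F3) gives

$$\int_{E_x(\theta,1/64)}\det H_x\ \ge\ \frac c{\upsilon B^n}.$$

On the other hand, $\int_{\mathcal B}\det H_x=\operatorname{vol}\nabla\Phi_x(\mathcal B)\le C\tau^{-n}$. So each prompt is charged at most $C\upsilon(B/\tau)^n$ times. Taking expectations, the search adds at most $C\upsilon(B/\tau)^n/p$ nodes. With $\upsilon=\sqrt p\,(\tau/B)^{n/2}$, the total is at most

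$$C(B/\tau)^{n/2}p^{-1/2}\log(2/\upsilon).$$

**Combining levels.** Use the levels $G=G_0,2G_0,4G_0,\ldots\le B$, of which there are at most $C\Lambda$. At level $G$, take $p_G=c\eta B/(G\Lambda)$, and add nothing if $p_G\ge1$. The level contributes at most $C\Lambda^C(B/G)^{(n-1)/2}\eta^{-1/2}$ nodes.

Let $V$ be the union of these sets and $\{0\}$. Then $G_x(\theta)\le CB$ always. For a small enough constant in $p_G$,

$$\mathbb E_x\big[G_x(\theta)\mathbf 1\{G_x(\theta)>G_0\}\big]\le C\sum_GG\,p_G\le\eta B.\qquad∎$$

### A.3 Proof of Proposition 3.8 (intermediate tolerances)

The definition of $\lambda$ gives $\lambda\ge B/(1+\log(BQ))$. Together with $\lambda\le1/\delta$, this yields $\log B\le C(L+\log Q)$, and then $B\le C\lambda(L+\log Q)$.

Let $\eta=c\delta$, and let $K\ge2$ be a large constant. Apply Lemma 3.7 with

$$G_0=\begin{cases}1&\text{if }Q\le\delta^{-K},\\ \min\{B,\tfrac12\log Q\}&\text{if }Q>\delta^{-K}.\end{cases}$$

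In both cases $B/G_0\le C\lambda L$, so $|V|\le CL^C\lambda^{(n-1)/2}\delta^{-1/2}$. In the second case these constants do not depend on $K$. We may therefore choose $K$ so that $|V|/\sqrt Q\le\eta^3$ in that case.

Fix $x$ and $\theta$, and write $F=F_x$ and $G=G_x(\theta)$. We give a decoder whose output law $q$ satisfies

$$\mathrm{KL}(q\|\pi_\theta)\le CG\,\mathbf 1\{G>G_0\}+C\eta B.\tag{7}$$

By Lemma 3.7 and (1), its gap is then at most $C\eta\le\delta$.

For a node $\theta'$, let $\mathbb E'$ denote expectation under $\pi_{\theta'}$. Put $z=\theta-\theta'$ and $\psi(s)=\log\mathbb E'e^{sz\cdot(u-\mathbb E'u)}$. The function $\psi$ is convex and nonnegative, with $\psi(0)=0$. At the node attaining $G$, we have $\psi(3)+\psi(-3)=G$.

**Small budgets.** Here the decoder uses two rollouts. Let $k$ be an even integer that is a sufficiently large multiple of $\log(1/\eta)$, up to rounding, and let $\epsilon'=\eta/(2nB)$. For each $\theta'\in V$, store the nodes $\theta'+\epsilon'\alpha$ with $\alpha\in\{0,\dots,2k+2\}^n$. This multiplies the size by at most $CL^n$.

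Define

$$\tilde u_i=\frac{e^{\epsilon'u_i}-1}{\epsilon'},\qquad X=z\cdot(\tilde u-\mathbb E'\tilde u),\qquad b=F(\theta')+z\cdot\mathbb E'\tilde u.$$

Then $|z\cdot(\tilde u-u)|\le\eta$. Since $\mathbb E'e^{\epsilon'\alpha\cdot u}$ is a ratio of stored partition functions, one rollout determines $b$ and the first $2k+2$ moments of $X$.

Let $e_k(X)=\sum_{j\le k}X^j/j!$. We claim that $e_k>0$ and

$$e_k(X)\big(\log e_k(X)-X\big)\le\varphi(X):=\frac{X^k+2X^{k+2}}{(k+1)!}+\frac{X^{2k+2}}{((k+1)!)^2}.\tag{8}$$

For $X\ge0$, the left side is nonpositive. For $X<0$, put $s=|X|^{k+1}/(k+1)!$. Taylor's theorem gives $e^X\le e_k(X)\le e^X+s$. So the left side is at most

$$(e^X+s)\log(1+se^{|X|})\le s+s(s+|X|)\le\varphi(X).$$

Each node of $V$ offers two candidates:

- the policy $\pi_{\theta'}$, with score $b$;
- the policy proportional to $\pi_{\theta'}e_k(X)$, with score $b+\log\mathbb E'e_k(X)-\mathbb E'\varphi(X)/\mathbb E'e_k(X)$.

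The decoder computes all scores and samples from the best candidate using Lemma 3.5. Every distribution $q$ satisfies

$$F(\theta)-\mathrm{KL}(q\|\pi_\theta)=F(\theta')+\mathbb E_q[z\cdot u]-\mathrm{KL}(q\|\pi_{\theta'}).$$

With (8), this gives $\mathrm{KL}(q\|\pi_\theta)\le F(\theta)-\text{score}+\eta$ for each candidate.

Now consider the node attaining $G$. Its first score is at least $F(\theta)-\psi(1)-\eta\ge F(\theta)-G-\eta$. This proves (7) when $G>1$.

If $G\le1$, then $\mathbb E'e^{3|X|}\le C$, so $\mathbb E'|X|^j\le Cj!\,3^{-j}$ for all $j$. It follows that

$$\mathbb E'\varphi(X)\le C2^{-k},\qquad|\mathbb E'e_k(X)-\mathbb E'e^X|\le C2^{-k}.$$

Moreover, $\mathbb E'e^X\ge1$ and $b+\log\mathbb E'e^X\ge F(\theta)-\eta$. The second score is therefore at least $F(\theta)-2\eta$, which proves (7).

**Large budgets.** Draw $y_1,\dots,y_Q$ from the uniform mixture $\bar\pi$ of the policies in $V$. Output $y_I$, where $I$ is chosen with probability proportional to $\varrho(y_I)$ and $\varrho=\pi_\theta/\bar\pi$. The queries determine these ratios up to a common factor. Let $\bar\varrho$ be their average.

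Following Domke and Sheldon (2018), compare the law of $(y_1,\dots,y_Q,I)$ with the law in which $I$ is uniform, $y_I\sim\pi_\theta$, and the other samples follow $\bar\pi$. The likelihood ratio is $1/\bar\varrho$. By data processing,

$$\mathrm{KL}(q\|\pi_\theta)\le\mathbb E[-\log\bar\varrho].$$

Also, $-\log\bar\varrho\le CB$ always. Let $\theta'$ attain $G$.

Suppose that $G\le G_0$. Then $\mathbb E_{\bar\pi}\varrho=1$ and $\mathbb E_{\bar\pi}\varrho^2\le|V|e^{\psi(2)-2\psi(1)}\le|V|\sqrt Q$. Chebyshev's inequality gives $\Pr[\bar\varrho<1-\eta]\le\eta$, and (7) follows.

Suppose that $G>G_0$. If $G_0=B$, then (7) is immediate, so assume that $G_0=\frac12\log Q$. We have

$$\mathbb E'[\pi_{\theta'}/\pi_\theta]=e^{\psi(1)+\psi(-1)}\le e^G,\qquad\mathbb E'[\bar\pi/\pi_{\theta'}]=1.$$

By Markov's inequality, $\varrho\ge e^{-G}/16$ with $\pi_{\theta'}$-probability at least $1/2$. Some sample has this property, except with probability $e^{-Q/(2|V|)}\le\eta$. When one does, $-\log\bar\varrho\le G+\log(16Q)\le CG$. This proves (7). ∎

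## B Omitted proofs: lower bound

We use the notation (3). Note that $2N+2\le D^n\le CN$ and $\epsilon D\le\min\{1/2,1/h\}$.

### B.1 Proof of Lemma 3.9 (hiding)

*Step 1: a bounded polynomial that vanishes at the nodes.* Let $I=[1,e^{\epsilon B/n}]$. Enlarge it about its center by a constant factor to an interval $I'$. Choose the factor so close to one that the product arcsine probability measure on $(I')^n$ gives $I^n$ mass at least $1-2^{-n-3}$.

Consider the real polynomials of degree less than $D$ in each variable. Normalized products of Chebyshev polynomials form an orthonormal basis of this space, and each is bounded by $2^{n/2}$ on $(I')^n$. The subspace that vanishes on $\{e^{\epsilon\theta}:\theta\in V\}$ has dimension at least $D^n/2$. Its reproducing kernel $\mathcal K$ therefore satisfies

$$|\mathcal K(t,t')|\le(2D)^n\quad\text{for }t,t'\in(I')^n,\qquad\mathbb E_t\,\mathcal K(t,t)\ge D^n/2.$$

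So $\mathcal K(t,t)\ge D^n/4$ on a set of mass at least $2^{-n-2}$, of which at least $2^{-n-3}$ lies in $I^n$. On $I^n$ the arcsine density is comparable to the uniform density, and the map $\xi\mapsto e^{\epsilon\xi}$ has bounded distortion. Hence

$$\mathcal G=\{\xi\in[0,B/n]^n:\mathcal K(e^{\epsilon\xi},e^{\epsilon\xi})\ge D^n/4\}$$

has volume at least $cB^n$.

For $\xi\in\mathcal G$, put $P(t)=\mathcal K(e^{\epsilon\xi},e^{\epsilon\xi}t)/\mathcal K(e^{\epsilon\xi},e^{\epsilon\xi})$, with coordinatewise products. Then $P(\mathbf 1)=1$, and $P$ vanishes at $e^{\epsilon(\theta-\xi)}$ for $\theta\in V$. Also, $|P|\le2^{n+2}$ when $|t-\mathbf 1|_\infty\le c\epsilon B$.

*Step 2: flattening near $\mathbf 1$.* V. Markov's coefficient inequality implies that a real polynomial $f$ of degree at most $D$, bounded by one on $[-1,1]$, has $|f^{(k)}(0)|\le D^k$ (Natanson, 1964). Apply this in each variable. With $\rho=c'\epsilon h$ for a small constant $c'$, and $\zeta_i=(t_i-1)/\rho$, we obtain

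$$P=\sum_\alpha p_\alpha\zeta^\alpha,\qquad p_0=1,\qquad\sum_{\alpha\ne0}\alpha!\,|p_\alpha|\le\tfrac12.$$

Thus the power series $1/P=\sum_\gamma q_\gamma\zeta^\gamma$ has $\sum_\gamma|q_\gamma|\le2$. Let $\tilde P$ be its truncation to total degree at most $m$. Then

$$1-P\tilde P=-\sum_{|\gamma|\le m<|\alpha+\gamma|}p_\alpha q_\gamma\,\zeta^{\alpha+\gamma}.\tag{9}$$

*Step 3: the measure $\nu$.* Let $U_k(s)=(1+s+\dots+s^{k-1})/k$. Then $\|U_k\|=1$, and $\zeta_iU_k(t_i)$ has degree $k$ and norm $2/(k\rho)$. Put $k_0=\lceil4/\rho\rceil$ and $k_j=\lceil4/((j+J)\rho)\rceil$ for $1\le j\le D$. Define

$$\nu=\prod_{i=1}^n\Big(U_{k_0}(t_i)^m\prod_{j=1}^DU_{k_j}(t_i)\Big),\qquad g=\nu\,(1-P\tilde P),\qquad a=\epsilon\Big(mk_0+\sum_{j=1}^Dk_j\Big).$$

Neither $\nu$ nor $a$ depends on $V$ or $\xi$. The bound on $a$ follows from $\sum_{j\le D}1/(j+J)\le\log(1+D/J)$.

In the product $\nu\zeta^{\alpha+\gamma}$, pair $\gamma_i$ copies of $\zeta_i$ with copies of $U_{k_0}(t_i)$. Pair the remaining $\alpha_i$ copies with $U_{k_1}(t_i),\dots,U_{k_{\alpha_i}}(t_i)$. This proves the degree bound. Since the norm is submultiplicative, it also gives

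$$\|\nu\zeta^{\alpha+\gamma}\|\le2^{-|\alpha+\gamma|}\prod_i\prod_{j\le\alpha_i}(j+J)\le2^{-|\alpha+\gamma|}\,\alpha!\binom{D+J}{D}^n.$$

Summing over (9) proves (b). Part (a) holds because $P$ vanishes at the nodes. If $|\theta-\xi|_\infty\le ch$, then all $|\zeta_i|\le1/4$, so (9) gives $|1-P\tilde P|\le3/4$. This proves (c). ∎

### B.2 The hard instances

Take $\nu$ and $a\le1$ from Lemma 3.9, integers $\ell,M\ge1$, and an amplitude $A>0$. Put $s=B/(n\ell)$.

A response is a triple $(b,j,\alpha)$. It has a *branch* $b\in[M]$, a *cell* $j\in\{0,\dots,\ell-1\}^n$, and an index $\alpha\in\{0,\dots,a/\epsilon\}^n$. There are at most $R:=(2/\epsilon)^n$ indices. Responses are encoded in binary with the branch first. The rewards are

$$(r_1,\dots,r_n)=\frac{j}{2\ell}+\epsilon\alpha,\qquad r_d=0.$$

They lie in $[0,1]$ provided that $\ell=1$ or $a\le1/2$.

A prompt consists of the following independent data:

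- a uniform shift $\xi\in[0,s)^n$, which defines the points $\xi_j=\xi+sj$;
- uniform numbers $\omega_{bj\alpha}\in(0,1)$, viewed as the coefficients of polynomials $\omega_{bj}$;
- random sets $S_j\subset[M]$ of *planted* branches, whose law is specified below.

The reference policy is

$$\pi_{\rm ref}(b,j,\alpha)\propto\exp\Big(-\frac{2\xi\cdot j+s|j|^2}{4\ell}-\epsilon\,\xi_j\cdot\alpha\Big)\big(\omega_{bj\alpha}+A\mathbf 1\{b\in S_j\}\nu_\alpha\big).$$

Completing the square shows that the mass of the block $(b,j)$ under $\pi_\theta$ is proportional to

$$\exp\Big(-\frac{|\theta-\xi_j|^2}{4\ell s}\Big)\ \big(\omega_{bj}+A\mathbf 1\{b\in S_j\}\nu\big)\big(e^{\epsilon(\theta-\xi_j)}\big).\tag{10}$$

The instance is now fixed. Take any $W\subset\mathbb R^d$ with $|W|\le N$, and any decoder for it. Since $r_d=0$, the available policies are the $\pi_\theta$ with $\theta$ in

$$V=\{B(v_1,\dots,v_n):v\in W\}\cup\{0\}.$$

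Let $\mathcal G$ be the set that Lemma 3.9 assigns to $V$.

A query *opens* branch $b$ if it begins with the full code of $b$. Its answer then depends only on $\xi$ and the data of that branch. All other answers depend only on the total branch masses at the nodes in $V$. The decoder opens at most $Q$ branches. We extend it to arbitrary sequences of answers by stopping it at this limit.

We will choose the preference by the following averaging argument. Given $0<\Theta<s$, divide $[0,B/n]^n$ into equal cubes of side between $\Theta/2$ and $\Theta$. One of them meets $\mathcal G$ in volume at least $c\Theta^n$. Any $\theta$ in that cube represents a preference in $\Delta_d$ and satisfies

$$\Pr_\xi\big[\exists j:\ \xi_j\in\mathcal G,\ |\theta-\xi_j|_\infty\le\Theta\big]\ge c\,(\Theta/s)^n.\tag{11}$$

### B.3 Proof of Proposition 3.10

Let $N=N^*$. Choose a small constant $c_2\le1/(32n^2)$, and then a much smaller constant $c_1$. If $D>c_1\lambda_0$, then $N\ge c\lambda_0^n$ and we are done. Otherwise, set

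$$\ell=\min\{D,\lfloor c_1\lambda_0/D\rfloor\},\quad J=1,\quad m=\lfloor c_2h/\ell\rfloor,\quad A=2^{m/2},\quad M=4(Q+1).$$

Let each $S_j$ consist of one uniformly random branch.

Since $h/\ell\ge\log(BQ)/c_1$, the integer $m$ is at least an arbitrarily large constant multiple of $\log(BQ)$. The numbers $D,\ell,M,R$ are at most $(BQ)^C$. These choices ensure that

$$a\le\frac1{16n\ell},\qquad m\ell\le\frac s{32n},\qquad A\Gamma\le\frac14.$$

Take $\theta$ from (11) with $\Theta=m\ell$. Condition on a shift for which that event holds, with cell $j$, and write $S_j=\{b^*\}$.

**The optimal policy uses the planted branch.** In the scale of (10), the block $(b^*,j)$ has mass at least $Ae^{-m/8}$. The other blocks of cell $j$ have total mass at most $MRe^{m/16}$.

For $j'\ne j$, the distance $t=|\theta-\xi_{j'}|_\infty$ is at least $s/2$. So cell $j'$ has total mass at most

$$(MR+A)\exp\Big(-\frac{t^2}{4\ell s}+\frac t{16\ell}\Big)\le(MR+A)\,e^{-s/(32\ell)}\le(MR+A)\,e^{-m}.$$

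Summing over cells, $\pi_\theta$ assigns probability at most $e^{-m/10}$ to the complement of branch $b^*$.

**The decoder misses it.** Fix the data of the other cells. Consider a null experiment in which $S_j=\emptyset$ and the noise $\omega'_{bj}$ is uniform and independent of $b^*$. In this experiment, the decoder opens or outputs branch $b^*$ with probability at most $(Q+1)/M=1/4$.

Let $g$ be the polynomial of Lemma 3.9 for $\xi_j$. Put $\omega_{bj}=\omega'_{bj}$ for $b\ne b^*$, and $\omega_{b^*j}=\omega'_{b^*j}-Ag$ with coefficients reduced modulo one. This produces the correct law for the real experiment.

With probability at least $1-A\Gamma\ge3/4$, no reduction is needed. In that case, property (a) makes all branch masses at all nodes equal in the two experiments. The two runs then agree until $b^*$ is opened. Hence the real output lies outside branch $b^*$ with probability at least $1/2$.

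**The gap.** If the output misses $b^*$ with probability $q$ on a given prompt, data processing bounds its KL loss below by $qm/10-\log2$. The conditional expected loss is therefore at least $m/40$. By (1) and (11),

$$\delta\ge c\beta m\Big(\frac{m\ell}s\Big)^n\ge c\,\frac{\ell^{\,n-1}}{D^{n+1}}\ge c\min\{D^{-2},\ \lambda_0^{n-1}D^{-2n}\}.$$

The proposition follows from $D^n\le CN$. ∎

### B.4 Proof of Proposition 3.11

At very high accuracy we use a different obstruction. The optimal probabilities are rational functions of the planted set, whereas a decoder's probabilities are polynomials of degree at most $Q$ in its indicator variables.

**Lemma B.1.** *If $m$ and $J$ give $a\le1$ in Lemma 3.9, then on some instance every $Q$-rollout decoder with at most $N$ policies has, at some preference, gap at least*

$$(\epsilon/Q)^{C}\,(1+R\sqrt\Gamma)^{-CQ}.$$

*Proof.* Use the instance of Section B.2 with $\ell=1$, $M=16(Q+1)$ and $A=1/(2\Gamma+\sqrt\Gamma)$, and drop the cell index. Add one further branch containing a single response $y_0$, with zero rewards and unnormalized reference weight one. Set

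$$Y=44MR/A,\qquad k_*=\lceil Y\rceil+\lceil\log_2(8MR)\rceil,\qquad k=\min\{Q+1,k_*\}.$$

Draw a uniform $k$-element set $T\subset[M]$, and let the planted set $S$ be a uniform subset of $T$.

*Step 1: conditioning.* Take $\theta$ from (11) with $\Theta=c\min\{h,1\}$. The event there has probability at least $c\epsilon^n$. Fix a shift $\xi$ in it, let $g$ be its polynomial, and put $t=e^{\epsilon(\theta-\xi)}$. All monomials $t^\alpha$ that occur lie in $[1/e,e]$. By property (c),

$$\chi:=A(\nu-g)(t)\ge A/11.$$

Put $\omega'_b=\omega_b+A\mathbf 1\{b\in S\}g$. Let $\Omega$ be the intersection of the unit cube of coefficients with its translate by $Ag$. Its volume is at least $1-A\Gamma\ge1/(1+\sqrt\Gamma)$.

For every $(T,S)$, the event that all $\omega'_b$ lie in $\Omega$ has probability $\operatorname{vol}(\Omega)^M$. Conditional on it, $\omega'$ is uniform on $\Omega^M$ and independent of $(T,S)$. Condition on this event and fix $\omega'$.

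Branch $b$ now has the polynomial $\omega'_b+A\mathbf 1\{b\in S\}(\nu-g)$. By property (a), its mass at the nodes does not depend on $S$. So the decoder is a randomized decision tree that reads at most $Q$ of the bits $\mathbf 1\{b\in S\}$. Let $q(S)$ be its probability of outputting $y_0$. The optimal probability is

$$p(S)=\frac1{Z+\chi|S|},\qquad Z=1+\sum_b\omega'_b(t)\le4MR.$$

*Step 2: alternating sums.* Since $Z/\chi\le Y$,

$$\sum_{S\subset T}(-1)^{|S|}p(S)=\frac{k!\,\chi^k}{\prod_{i=0}^k(Z+i\chi)}\ge\frac1{4MR\binom{k+Y}k}.$$

Now fix $T$ and the decoder's coins. If the run on $S$ leaves an element of $T$ unopened, toggling the least such element preserves the run and reverses the sign $(-1)^{|S|}$. These terms cancel in the alternating sum for $q$. By exchangeability of the branches, the decoder opens all of $T$ with probability at most $\binom Qk/\binom Mk$. Therefore

$$\mathbb E|p(S)-q(S)|\ge\frac{2^{-k}}{4MR\binom{k+Y}k}-\frac{\binom Qk}{\binom Mk}.$$

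If $k=k_*$, the first term is at least $2\cdot8^{-k}$ and the second is at most $16^{-k}$. If $k=Q+1$, the second term is zero and $\binom{k+Y}k\le(e(1+Y/k))^k$. In both cases $k\le C\log(MR)+CQ\log(1+Y/Q)$, so

$$\mathbb E|p(S)-q(S)|\ge(MR)^{-C}(1+Y/Q)^{-CQ}.$$

*Step 3: the gap.* We have $Y/Q\le CR/A$ and $1+R/A\le(1+R\sqrt\Gamma)^3$. By the inequalities of Pinsker and Jensen, the conditional expected KL loss is at least $2(\mathbb E|p-q|)^2$. Multiplying by $\beta\ge\epsilon$ and by the probabilities of the two conditioning events proves the lemma. ∎

*Proof of Proposition 3.11.* Let $N=N^*$. It suffices to rule out $D<c_3\lambda$ for a small constant $c_3$. Since $D\ge2$, that inequality would give

$$D\le\frac{2c_3\max\{B,\mu\}}{1+\sigma}.$$

The hypothesis $L>K_0\sqrt{BQ}$ then implies $Q/\epsilon\le CL^3$. For large $K_0$, the first factor in Lemma B.1 therefore exceeds $e^{-L/2}$.

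We will choose $m$ and $J$ so that $a\le1$ and $\log(1+R\sqrt\Gamma)/\mu$ tends to zero uniformly as $c_3\to0$. The second factor then also exceeds $e^{-L/2}$. The gap exceeds $\delta$, which is a contradiction.

Put $h_1=h/(4C_1)$. We have $a\le1$ whenever $m\le h_1$ and $\log(1+D/J)\le h_1$.

*Case $\mu\le B$.* Here $D\le B$ and $h_1\ge K(1+\sigma)$, where $K\to\infty$ as $c_3\to0$. Take $m=\lfloor h_1\rfloor$ and $J=\lceil De^{-h_1/2}\rceil$. Then $a\le1$, and

$$\log\binom{D+J}D\le J\log\big(e(1+D/J)\big)\le CBe^{-h_1/4}+C\log(2B).$$

For a constant $C_2\ge2$ and $X=Be^{-h_1/(3C_2)}$, it follows that

$$R\sqrt\Gamma\le(2B)^{C_2}\exp\big(-h_1/3+C_2Be^{-h_1/4}\big)\le(2X)^{C_2}e^{C_2X}.$$

Since $B=\mu e^\sigma$, for $K\ge3C_2$ we obtain

$$\log(1+R\sqrt\Gamma)\le3C_2X\le3C_2e^{-K/(3C_2)}\mu.$$

*Case $\mu>B$.* Take $m=0$ and $J=\lceil D/h_1\rceil$, so that $a\le1$. Since $1/h\le e^\sigma$,

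$$\log\binom{D+J}D\le D\log\big(e(2+1/h_1)\big)\le CD(1+\sigma)\le Cc_3\mu.$$

Also, $R\le(8\mu)^n$ and $\mu\ge1/c_3$. Hence

$$\frac{\log(1+R\sqrt\Gamma)}\mu\le Cc_3+\frac{C\log(2\mu)}\mu,$$

which tends to zero with $c_3$. ∎
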